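# Near-optimality of gradient and self-triggered $k$-order coverage control for large $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $k$-order coverage control, $n$ agents minimize the mean squared distance from a random event to its $k$ nearest agents. Existing analyses of the distributed control laws yield centroidal configurations, which can be arbitrarily far from optimal. We prove that for large $k$ the plain gradient law, without noise or extra moves, comes within a factor $1+\varepsilon$ of the *global* minimum. This holds with probability tending to one as $k\to\infty$ with $n/k$ tending to a sufficiently large constant. The domain is a convex polygon or a smooth convex body of dimension at least two, the event density is positive and $C^1$, and the agents start from a positive Lipschitz density. For periodic deployments with uniform events, the conclusion holds for every limiting ratio $n/k>1$ and every bounded initial density. In the bounded case we also give self-triggered and randomly polled implementations with the same guarantee. The polled one achieves any prescribed confidence with a number of messages per agent independent of $k$. The proofs rest on an entropy identity and give no explicit threshold for $k$.

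## I. Introduction

This paper concerns the quality of the deployment reached by a network in which every event must be served by $k$ agents. Such requirements arise in localization, in emergency response and in fail-safe sensing. The standard solution moves each agent toward the centroid of its dominant cell, the region where it is one of the $k$ closest agents. This descends a nonconvex objective.

Two questions follow. Does the descent find a good deployment, or only a stationary one? How much communication does a good deployment require? We answer both when the redundancy $k$ is large.

*Literature review.* Voronoi coverage control was introduced in [1] and extended to order $k$ by Jiang, Sun, Anderson and Lageman [2], whose gradient controller is the one studied here. Tabatabai, Ajina and Nowzari [3], building on [4], replace continuous communication by self-triggered requests based on guaranteed and dual-guaranteed cells. Their paper is our starting point. The convergence results in [1]–[4] concern centroidal configurations and do not compare them with the optimum. For $k=1$, approximation guarantees have been obtained by careful seeding [5] or by adding relocation moves [6]. Centralized constant-factor algorithms for fault-tolerant clustering appear in [7].

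Caglioti, Golse and Iacobelli [8] relate the first-order gradient flow to a continuum evolution. They treat dimension one, and the plane near a hexagonal lattice with uniform density. The associated ultrafast diffusion equation is analyzed in [9]. Other nonlocal approximations of fast diffusion are constructed in [10], and macroscopic coverage schemes in [11].

Several of our tools have earlier sources. The integrand of the objective is the squared distance to a measure of [12]. Using entropy as a second Lyapunov function is the flow interchange idea of [13]. It has been applied to noiseless flows of the sliced Wasserstein distance [14] and of pair interaction energies [15]. We also use the relative energy method [16], a stress tensor of Irving–Kirkwood type [17], and Serre's inequality for such tensors [18].

*Statement of contributions.* Write $m$ for the limit of $n/k$ as $k\to\infty$.

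1. In convex polygons and smooth convex bodies, with positive regular event and initial densities, the gradient law reaches $1+\varepsilon$ times the optimal cost once $m$ is large. It does so in time $O(m^{1+2/d}\log(2/\varepsilon))$, and the agent density follows the ultrafast diffusion equation (Theorem VI.1).
2. For periodic deployments with uniform events, near-optimality is reached for every $m>1$ and every bounded initial density, including one supported in a small depot (Theorem VI.2).
3. Both results tolerate outdated information and small mean velocity errors. In the setting of the first, $O(n)$ messages in total suffice, with a constant that depends on $m$, $\varepsilon$, the confidence level and the data, but not on $k$ (Corollary VI.3).

To our knowledge these are the first global optimality guarantees for the controller of [2]. The main new ingredient is Proposition VI.6. It shows that, up to terms from the boundary and the event density, entropy is dissipated at a rate equal to a weighted Dirichlet energy of the distance to the $k$th nearest agent. Since entropy is bounded below, the dominant cells must be round on average. The force on the network is then a pure pressure, which rules out jamming.

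*Organization.* Section II collects notation and tools, and Section III states the problem. Section IV describes the errors that are allowed, and Section V gives two communication schemes. Section VI states and proves the results. Section VII lists what remains open.

## II. Preliminaries

### A. Basic geometric notions

Throughout, $d\ge2$. The set $S\subset\mathbb R^d$ is either a convex polygon ($d=2$) or a compact convex body with $C^2$ boundary. Its diameter is $\Lambda$ and its outer normal is $\nu$. The event density $\phi\in C^1(S)$ is positive and has integral one. A set $\Omega\subset S$ has mass $M_\Omega=\int_\Omega\phi$ and centroid $C_\Omega=M_\Omega^{-1}\int_\Omega q\,\phi(q)\,dq$.

We write $B(q,r)$ for an open ball, $\omega_d$ for the volume of the unit ball, $\mathbb S$ for the unit sphere, and $\mathsf d$ for the 1-Wasserstein distance. The entropy of a density is $\operatorname{Ent}(f)=\int f\log f$.

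### B. Tools from analysis

Set
$$\psi=\phi^{d/(d+2)},\qquad Z=\int_S\psi,\qquad Ly=\psi^{-1}\operatorname{div}(\psi\nabla y),$$
where $L$ carries the weak Neumann condition. Let $\mathcal D=\{y\in H^1\cap C(S):Ly\in C(S)\}$. We use the following known results.

**(T1)** [18, Thm. 2.3] A smooth, compactly supported field $\sigma$ of symmetric positive semidefinite matrices satisfies
$$\int(\det\sigma)^{1/(d-1)}\le C_d\|\operatorname{Div}\sigma\|_{L^1}^{d/(d-1)}.$$

**(T2)** [19] Let $v\in L^1(0,T;W^{1,1})$. Let $f$ be a bounded, weakly continuous solution of $\partial_tf+\operatorname{div}(fv)=0$, compactly supported or periodic. For $\beta\in C^1$ with $\beta(0)=0$,
$$\int\beta(f_t)-\int\beta(f_0)=\int_0^t\!\!\int(\beta(f)-f\beta'(f))\operatorname{div}v.$$

**(T3)** [20, Chs. 2–4] The Neumann problem on $S$ has $W^{2,p}$ regularity for some $p>d$. Hence, for some $\gamma>0$, every $y\in\mathcal D$ satisfies $\partial_\nu y=0$ and $\|y\|_{C^{1,\gamma}}\le C(\|Ly\|_\infty+\|y\|_\infty)$.

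**(T4)** For continuous $\kappa>0$, Gaussian heat kernel bounds [21, Chs. 6–7] imply that $\kappa L$ generates an analytic semigroup on $C(S)$ with domain $\mathcal D$. They also give
$$\|e^{sL}y-y\|_\infty+s\|Le^{sL}y\|_\infty\le C\sqrt s\operatorname{Lip}(y).$$
If $s\mapsto\kappa_s\in C(S)$ is positive and Hölder on $[0,\tau]$, then $\partial_sy=\kappa_sLy$ has uniformly bounded solution operators $U_s$ on $C(S)$ [22, Thm. 5.6.1]. The solutions lie in $C^1((0,\tau];C(S))\cap C((0,\tau];\mathcal D)$, and
$$\|LU_sy\|_\infty\le C\min\{s^{-1}\|y\|_\infty,\ \|Ly\|_\infty+\|y\|_\infty\}.$$

**(T5)** (De Giorgi–Nash–Moser; see [23, Ch. VI].) Let $c$ be measurable and bounded between positive constants. A bounded weak Neumann solution of $\psi\,\partial_sy=\operatorname{div}(c\nabla y)$ with Lipschitz initial value is uniformly Hölder on $[0,\infty)\times S$.

## III. Problem statement

### A. Dominant cells and the objective

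Let $P=(p_1,\dots,p_n)\in S^n$ and $k<n$. For each $q$, order the agents by their distance to $q$, breaking ties by index. The *dominant cell* $W_i$ is the set of $q\in S$ for which $i$ is among the first $k$. The objective and its minimum are
$$\mathcal H(P)=\frac1k\sum_{i=1}^n\int_{W_i}|q-p_i|^2\phi(q)\,dq,\qquad \mathcal H^*_{n,k}=\min_{S^n}\mathcal H .$$

For a measure $\mu$ on $S$ of mass greater than one, define
$$r_\mu(q)=\min\{r:\mu(\overline B(q,r))\ge1\},$$
$$D_\mu(q)=\max_{a\ge0}\Big[a-\int(a-|q-p|^2)_+\,d\mu(p)\Big].\tag{1}$$
The function $r_\mu$ is 1-Lipschitz, and the maximum is attained at $a=r_\mu(q)^2$. By (1), $\mathcal H(\mu)=\int_SD_\mu\phi$ is continuous under weak convergence.

For $\mu_P=\frac1k\sum_i\delta_{p_i}$, the radius $r_P=r_{\mu_P}$ is the distance to the $k$th nearest agent, and $\mathcal H(\mu_P)=\mathcal H(P)$. We also write $\rho_P=\frac1n\sum_i\delta_{p_i}$.

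### B. Agent dynamics

The agents are single integrators. The gradient law of [2] is
$$\dot p_i=v_i(P):=\int_{W_i}(q-p_i)\phi(q)\,dq=M_{W_i}(C_{W_i}-p_i).\tag{2}$$
Solutions from distinct positions exist for all time. Indeed, the field is continuous at distinct positions, convexity keeps the agents in $S$, and (6) below with $\eta=0$ excludes collisions.

Bad equilibria exist for every $k$. Cut the unit square, with $\phi=1$, into $j^2b\times b$ equal rectangles and put $k$ agents at each center. This is an equilibrium. It costs at least $j^2/2$ times as much as the $jb\times jb$ arrangement of the same agents.

**Problem III.1.** Find conditions under which (2), implemented with limited communication, reaches a configuration with $\mathcal H(P)\le(1+\varepsilon)\mathcal H^*_{n,k}$.

### C. Periodic deployments

We also consider coverage of $\mathbb R^d$, with $\phi=1$, by the pattern $\{p_1,\dots,p_n\}+\mathbb Z^d$. Cells, radii and velocities are computed in $\mathbb R^d$ from all points of the pattern. Cost, mass and entropy are counted per unit cube. Here $r_\mu\le\sqrt d$, and there are no boundary terms.

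## IV. Space partition with uncertain information

We use a variant of the guaranteed and dual-guaranteed cells of [3], defined directly through the radius:
$$\mathrm gW_i(P,\eta)=\{q\in S:|q-p_i|<r_P(q)-\eta\},$$
$$\mathrm{dg}W_i(P,\eta)=\{q\in S:|q-p_i|\le r_P(q)+\eta\}.$$
If $|p_j-p'_j|\le\eta/2$ for all $j$, then $|r_P-r_{P'}|\le\eta/2$. Therefore
$$\mathrm gW_i(P,\eta)\subset W_i(P')\subset\mathrm{dg}W_i(P,\eta).\tag{3}$$

**Definition IV.1.** Let $m>1$, $T>0$ and $\eta\in(0,1]$, and let $\rho_0$ be a bounded probability density. An *$\eta$-execution with data $(m,\rho_0,T)$* consists of integers $n>k$ and an absolutely continuous curve $P:[0,T]\to S^n$ with the following properties.

(i) $|n/k-m|\le\eta$ and $\mathsf d(\rho_{P(0)},\rho_0)\le\eta$.

(ii) There are sets $\Omega_i(t)$, measurable in $(t,q)$ and lying between $\mathrm gW_i(P(t),\eta)$ and $\mathrm{dg}W_i(P(t),\eta)$, such that
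$$\dot p_i=\int_{\Omega_i}(q-p_i)\phi\,dq+e_i,\qquad\frac1{nT}\sum_i\int_0^T|e_i|\,dt\le\eta .$$

The periodic definition is the same. Every solution of (2) satisfies (ii).

## V. Self-triggered gradient deployment

Fix $\eta\le\min\{1,\Lambda\}$ and a stopping time $T$.

### A. Motion control

When agent $i$ updates, it acquires the current positions $\hat P$. It applies the constant input $u_i=v_i(\hat P)$ until its next update, at most one time unit later. Its speed is at most $\Lambda$. It stays in $S$ because $M_{W_i}\le1$.

### B. Update decision policy

By (3), a time $\delta$ after the update we have
$$|u_i-v_i(P)|\le\operatorname{bnd}_i(\delta):=\delta M_{W_i(\hat P)}|u_i|+\Lambda\big(M_{\mathrm{dg}W_i(\hat P,2\Lambda\delta)}-M_{\mathrm gW_i(\hat P,2\Lambda\delta)}\big).$$
This bound is nondecreasing in $\delta$ and can be computed at the update.

> **Algorithm 1 (self-triggered).** At each update, agent $i$:
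> 1. acquires $\hat P$ and sets $u_i=v_i(\hat P)$;
> 2. sets $\delta_i=\sup(\{0\}\cup\{\delta\in[0,1]:\operatorname{bnd}_i(\delta)\le\eta\})$;
> 3. applies $u_i$ for time $\max\{\delta_i,\eta/(2\Lambda)\}$.

### C. Random polling

The number of messages in an update of Algorithm 1 grows with $k$. Sampling removes this dependence.

> **Algorithm 2 (polled).** At each multiple of $\eta/(2\Lambda)$, agent $i$:
> 1. polls $N$ agents, chosen independently and uniformly;
> 2. forms the set $\widetilde W_i$ of points $q$ at which fewer than $Nk/n$ of the polled agents precede it;
> 3. applies $u_i=\int_{\widetilde W_i}(q-\hat p_i)\phi\,dq$ until the next update.

**Lemma V.1.** *Algorithm 1 satisfies Definition IV.1(ii). Algorithm 2 satisfies it with probability at least $1-\frac{2\Lambda}{\eta}\big(\frac1n+\sqrt{\pi/(2N)}\big)$. In both, each agent updates at most $1+2\Lambda T/\eta$ times.*

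*Proof.* The count of updates is immediate.

For Algorithm 1, take $\Omega_i=W_i(\hat P)$ while $\delta\le\eta/(2\Lambda)$. This is allowed by (3), and $|e_i|\le\Lambda\delta\le\eta/2$. Afterwards take $\Omega_i=W_i(P)$, for which $|e_i|\le\operatorname{bnd}_i(\delta)\le\eta$.

For Algorithm 2 take $\Omega_i=W_i(\hat P)$, so that $|e_i|\le\eta/2+\Lambda M_{\widetilde W_i\triangle\Omega_i}$. Suppose that $j$ agents precede $i$ at $q$. By Hoeffding's inequality, $q\in\widetilde W_i\triangle\Omega_i$ has conditional probability at most $e^{-2N(j-k)^2/n^2}$. As $i$ varies, $j$ takes each value in $\{0,\dots,n-1\}$ once. The average probability is therefore at most $1/n+\sqrt{\pi/(2N)}$. Markov's inequality finishes the proof. ∎

## VI. Convergence analysis

Let $\ell=(\omega_dm)^{-1/d}$ be the natural length scale of a dominant cell. Let $\bar\rho_s$ solve the ultrafast diffusion equation
$$\partial_s\bar\rho=-\tfrac12\operatorname{div}(\psi\nabla\Pi),\qquad\Pi=(\psi/\bar\rho)^{2/d},\qquad\partial_\nu\Pi=0,\qquad\bar\rho_0=\rho_0.\tag{4}$$

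**Theorem VI.1.** *Let $S$ and $\phi$ be as in Section II, and let $\rho_0$ be a positive Lipschitz probability density on $S$. There is a constant $C_0$ with the following property.*

*Given $\varepsilon\in(0,1)$ and $\tau\ge C_0\log(2/\varepsilon)$, there is $m_0$ such that, for each $m\ge m_0$ and some $\eta>0$ depending on $m$, every $\eta$-execution with data $(m,\rho_0,T)$, where $T=\tau m/\ell^2$, satisfies*
$$\mathcal H(P(T))\le(1+\varepsilon)\mathcal H^*_{n,k},\qquad\sup_{0\le s\le\tau}\mathsf d\big(\rho_{P(sm/\ell^2)},\bar\rho_s\big)\le\varepsilon .$$

**Theorem VI.2.** *In the periodic setting with $\phi=1$, let $m>1$, let $\rho_0$ be any bounded probability density, and let $\varepsilon>0$. There are $T,\eta>0$ such that every $\eta$-execution with data $(m,\rho_0,T)$ satisfies $\mathcal H(P(T))\le(1+\varepsilon)\mathcal H^*_{n,k}$.*

**Corollary VI.3.** *Fix the data of either theorem. Draw the initial positions independently from $\rho_0$, and let $k\to\infty$ with $n/k\to m$. With probability tending to one, every solution of (2) satisfies $\mathcal H(P(t))\le(1+\varepsilon)\mathcal H^*_{n,k}$ for all $t\ge T$.*

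*In the setting of Theorem VI.1, Algorithm 1 attains this bound at time $T$ with probability tending to one, using a number of updates per agent bounded independently of $k$. For any $\theta>0$, Algorithm 2 attains it with probability at least $1-\theta-o(1)$, using a number of polls per agent bounded independently of $k$.*

The corollary follows from the theorems, Lemma V.1, the convergence of empirical measures, and the monotonicity of $\mathcal H$ along (2). The rest of this section proves the theorems. Subsections A and B apply to both settings.

### A. The limit of large $k$

For a bounded density $f$ of mass $m$, write $r=r_f$, $D=D_f$, $B_q=B(q,r(q))$ and $z=q-p$. Then $\int_{B_q}f=1$ and $D(q)=\int_{B_q}|z|^2f(p)\,dp$. Define
$$v(p)=\int_{\{q\in S:\ p\in B_q\}}z\,\phi(q)\,dq .$$
A *mean-field flow* is a bounded, weakly continuous family of such densities $f_t$ on $S$, $0\le t\le T$, with two properties. It solves $\partial_tf+\operatorname{div}(fv)=0$ in $\mathbb R^d$, and
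$$\mathcal H(f_{t_2})+2\int_{t_1}^{t_2}\!\!\int|v|^2f\le\mathcal H(f_{t_1})\qquad(t_1\le t_2).\tag{5}$$
Uniqueness of such flows will not be needed.

**Lemma VI.4.** *Consider $\eta$-executions with fixed data and $\eta\to0$. Along a subsequence, $\mu_{P(t)}$ converges weakly, uniformly in $t$, to a mean-field flow with $f_0=m\rho_0$.*

*Proof.* We have $\mathsf d(\rho_{P(t)},\rho_{P(t')})\le C|t-t'|+T\eta$. The Arzelà–Ascoli argument gives a continuous uniform limit $\mu_t$.

*Bounded density.* Put $y=p_i-p_j$. Since $2(q-p_i)\cdot y=|q-p_j|^2-|q-p_i|^2-|y|^2$,
$$2y\cdot(\dot y-e_i+e_j)=\int(1_{\Omega_i}-1_{\Omega_j})(|q-p_j|^2-|q-p_i|^2)\phi-(M_{\Omega_i}+M_{\Omega_j})|y|^2 .$$
On $\Omega_i\setminus\Omega_j$ we have $|q-p_j|\ge|q-p_i|-2\eta$, and symmetrically on $\Omega_j\setminus\Omega_i$. So the right side is at least $-C(\eta+|y|^2)$. Gronwall's inequality for $(|y|^2+\eta)^{1/2}$ gives
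$$|y(0)|\le e^{CT}\Big(|y(t)|+\sqrt\eta+\int_0^T(|e_i|+|e_j|)\Big).\tag{6}$$

All but $T\sqrt\eta\,n$ agents have $\int_0^T|e_i|\le\sqrt\eta$. Those among them that lie in $B(x,\delta)$ at time $t$ started in a common ball of radius $2e^{CT}\delta+o(1)$. Hence
$$\mu_t(B(x,\delta))\le m\|\rho_0\|_\infty\,\omega_d(2e^{CT}\delta)^d .$$
Thus $\mu_t$ has a density $f_t$, bounded uniformly on $[0,T]$.

*Velocity.* Fix $t$ and $q$, and take any subsequence along which $r_{P(t)}(q)\to r'$. Spheres are $\mu_t$-null. Therefore $\frac1k\sum_i|1_{\Omega_i}-1_{W_i}|(q)\to0$, and $\frac1k\sum_i1_{W_i}(q)\delta_{p_i}$ converges weakly to $f_t1_{B(q,r')}$. This limit has mass one, so it equals $f_t1_{B_q}$ whatever $r'$ is.

Dominated convergence now gives, for continuous $\xi$,
$$\frac1k\sum_i\int_0^T|\dot p_i-v_i|\to0,\qquad\frac1k\sum_i\xi(p_i)\cdot v_i\to\int\xi\cdot v\,f_t .$$
The continuity equation follows.

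*Energy.* Freezing the cells at time $t$ gives an upper bound for $\mathcal H(P(t'))$ that is exact at $t'=t$. Hence, for almost every $t$,
$$\frac d{dt}\mathcal H(P)=-\frac2k\sum_iv_i\cdot\dot p_i=-\frac2k\sum_i|v_i|^2+o(1),$$
where the error tends to zero in $L^1(0,T)$. The inequality $|v_i|^2\ge2v_i\cdot\xi(p_i)-|\xi(p_i)|^2$, optimized over $\xi$, gives $\liminf\frac1k\sum_i|v_i|^2\ge\int|v|^2f_t$. Fatou's lemma yields (5). ∎

### B. The entropy identity

For a bounded density $f$, define
$$g=\nabla r,\qquad w(q)=r^d\int_{\mathbb S}f(q-ru)\,du,\qquad b(q)=\int_{B_q}z\,f\,dp,$$
$$\mathcal I(f)=\int_S\phi\,w\,|g|^2 .$$

**Lemma VI.5.** *The function $w$ is well defined almost everywhere, and the following hold.*

*(i) $\nabla D=2b$ and $\operatorname{div}b=d-w+w|g|^2$.*

*(ii) $v\in W^{1,1}$, with norm bounded independently of $f$, and $\int f\operatorname{div}v=\int_S\phi\,(w-d)$.*

*(iii) Let $X(q,p)$ be a $C^1$ vector field with $X\cdot z=0$ and $|X|\le\lambda\phi(q)|z|$. Then*
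$$\Big|\int_S\int_{B_q}(\operatorname{div}_qX)\,f\,dp\,dq\Big|\le\lambda\int_S\phi w|g|+|\partial S|\sup|X| .$$
*In the periodic setting, $X$ is assumed invariant under joint integer translations, and the last term is absent.*

*Proof.* For $u\in\mathbb S$, the Lipschitz map $q\mapsto q-r(q)u$ has Jacobian $1-u\cdot g(q)$. Since $|g|\le1$ and $d\ge2$, this is positive for almost every $(q,u)$. By the area formula,
$$\text{preimages of null sets under }(q,u)\mapsto q-r(q)u\text{ are null.}\tag{7}$$
In particular $w$ is well defined.

For scalar $X\in C^1$, the function $q\mapsto\int_{B_q}Xf\,dp$ is Lipschitz, and almost everywhere
$$\nabla\!\int_{B_q}Xf\,dp=\int_{B_q}(\nabla_qX)f\,dp+r^{d-1}\!\int_{\mathbb S}X(q,q-ru)\,(g-u)\,f(q-ru)\,du.\tag{8}$$
For smooth $f$ and any positive Lipschitz $r$, this is the chain rule. In general, mollify $f$ while keeping $r$ fixed. By (7), the last integrand converges boundedly almost everywhere, which proves (8).

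Taking $X=1$ in (8) gives
$$r^d\int_{\mathbb S}u\,f(q-ru)\,du=wg .$$
With this relation, the choices $X=|z|^2$ and $X=z_j$ give (i).

For (iii), apply (8) to the components of $X$ and integrate the divergence over $S$. On the sphere $z=ru$, so $X\cdot u=0$ and only the term $X\cdot g$ remains.

For (ii), fix $q$. The field $p\mapsto z1_{B_q}(p)$ has distributional derivative $-I\,1_{B_q}$ plus $r\,u\otimes u$ times surface measure on $\partial B_q$. Integrate against $\phi(q)\,dq$. The surface terms add up to the image of $\phi\,r^du\otimes u\,dq\,du$ under the map in (7). This measure is absolutely continuous and has bounded mass, so $v\in W^{1,1}$. Taking the trace and integrating against $f$ gives the formula. ∎

**Proposition VI.6.** *Every mean-field flow satisfies*
$$\operatorname{Ent}(f_0)-\operatorname{Ent}(f_t)=\int_0^t\!\!\int_S\phi\,(w-d)=\int_0^t\Big(\mathcal I(f)-\int_S\phi\operatorname{div}b\Big).\tag{9}$$

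*Proof.* By Lemma VI.5(ii), (T2) applies. Take $\beta(y)=y\log(y+\delta)$ and let $\delta\to0$. The entropy drop equals $\int_0^t\int f\operatorname{div}v$. Now use parts (ii) and (i) of the lemma. ∎

In the periodic setting the last term of (9) vanishes. Entropy then decreases at exactly the rate $\mathcal I$.

### C. Periodic deployments

Choosing $a=\ell^2$ in (1) and integrating shows that every periodic measure of mass $m$ has
$$\mathcal H\ge\tfrac d{d+2}\,\ell^2.\tag{10}$$

**Lemma VI.7.** *Let $f_j$ be bounded periodic densities of mass $m$, with $\sup_j\operatorname{Ent}(f_j)<\infty$ and $\mathcal I(f_j)\to0$. Then $\mathcal H(f_j)\to\frac d{d+2}\ell^2$.*

*Proof.* The $f_j$ are uniformly integrable. Pass to a subsequence with $f_j\rightharpoonup f$ in $L^1$ and $r_{f_j}\to r$ uniformly. Then $r$ is 1-Lipschitz and $\int_{B(q,r(q))}f=1$, so $r>0$. Also $D_{f_j}(q)\to\int_{B(q,r(q))}|z|^2f$. Put $W(p)=\{q:|q-p|<r(q)\}$.

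*The cells are balls.* Lemma VI.5(i) gives $\int w_j=d+\mathcal I(f_j)$, so $\int w_j|g_j|\to0$ by Cauchy–Schwarz. Apply Lemma VI.5(iii) to $X=\chi(p)\beta(z)Jz$, where $\chi$ is smooth and periodic, $\beta\in C_c^\infty$, and $J$ is skew-symmetric. In the limit,
$$\int_{[0,1]^d}\chi(p)f(p)\int_{W(p)-p}Jz\cdot\nabla\beta(z)\,dz\,dp=0 .$$
So for $f$-almost every $p$, the set $W(p)-p$ is rotation invariant up to null sets. Call such $p$ *regular*.

Because $r$ is 1-Lipschitz, $W(p)$ is star-shaped about $p$. For regular $p$ it therefore agrees almost everywhere with a ball $B(p,R(p))$. By continuity, $r=R(p)$ on the whole boundary sphere. The Lipschitz bound then gives $r(q)\ge|q-p|$ inside the ball.

*Overlapping balls have equal radii.* Suppose the balls of two regular points $p\ne p'$ overlap and $R(p')<R(p)$. Their boundary spheres are disjoint, since $r$ takes different values on them. The smaller ball thus lies inside the larger. At its boundary point $q$ farthest from $p$,
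$$R(p')=r(q)\ge|q-p|=R(p')+|p-p'|,$$
a contradiction.

*All radii are equal.* Balls of different radii are disjoint, so only countably many radii occur. Choose a radius $R_0$ that carries positive mass, and consider the continuous function
$$\Psi=(f1_{\{R=R_0\}})*1_{B(0,R_0)} .$$
For almost every $q$, the regular points whose balls contain $q$ have total mass one and a common radius. Hence $\Psi$ takes only the values $0$ and $1$, and so $\Psi\equiv1$.

All radii therefore equal $R_0$. Averaging $\Psi$ gives $m\omega_dR_0^d=1$, that is, $R_0=\ell$. The limiting cost is $m\int_{B(0,\ell)}|z|^2dz=\frac d{d+2}\ell^2$. ∎

**Proof of Theorem VI.2.** By Lemma VI.7 there is $\delta>0$ such that $\operatorname{Ent}(f)\le\operatorname{Ent}(m\rho_0)$ and $\mathcal I(f)\le\delta$ imply
$$\mathcal H(f)\le(1+\varepsilon/2)\tfrac d{d+2}\ell^2 .$$
Along any mean-field flow from $m\rho_0$, entropy is nonincreasing and at least $m\log m$. So (9) gives $\int_0^T\mathcal I\le m\log\|\rho_0\|_\infty$.

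Take $T=1+\delta^{-1}m\log\|\rho_0\|_\infty$. The cost bound then holds at some time before $T$, and by (5) it holds at $T$. If no $\eta$ had the required property, Lemma VI.4 and (10) would produce a mean-field flow violating this bound. ∎

### D. The force is a pressure

We return to the setting of Theorem VI.1. Fix $\tau$, and consider any sequence of mean-field flows on $[0,\tau m/\ell^2]$ with $f_0=m\rho_0$ and $m\to\infty$. Constants below do not depend on $m$. Rescale by
$$s=\frac{\ell^2t}m,\qquad\rho=\frac fm,\qquad V=\frac{mv}{\ell^2},\qquad E=\frac D{\ell^2},\qquad h=\int_S\phi E .$$
Then
$$\partial_s\rho+\operatorname{div}(\rho V)=0,\qquad h(s_2)+2\int_{s_1}^{s_2}\!\!\int|V|^2\rho\le h(s_1).\tag{11}$$

At time zero, $r\le C\ell$ on $S$, and $r/\ell\to\rho_0^{-1/d}$ in the interior. Hence
$$h(0)\to\frac d{d+2}\int_S\phi\rho_0^{-2/d}.\tag{12}$$
Thus $h\le C$. By (11), the quantity $Y(s)=h(s)+\int|V|\rho$ satisfies $\int_0^\tau Y\le C$.

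Since $|b|\le\sqrt D$, the function $\sqrt D$ is 1-Lipschitz. Consequently $\sup_S\sqrt D\le C\mathcal H^{1/(d+2)}$, which tends to zero. Integration by parts then shows that $\int_S\phi\operatorname{div}b\to0$ uniformly in time.

The entropy drop in (9) is at most $m\log(|S|\,\|\rho_0\|_\infty)$. After rescaling, (9) gives $\int_0^\tau\!\int\phi w\le C$ and $\int_0^\tau\mathcal I\,ds\to0$. By Cauchy–Schwarz,
$$\int_0^\tau\!\!\int_S\phi w|g|\,dq\,ds\to0.\tag{13}$$

Define
$$\mathcal A\xi=\frac{d+2}d\operatorname{div}\xi+\xi\cdot\nabla\log\phi=\frac{d+2}d\,\psi^{-1}\operatorname{div}(\psi\xi).$$

**Lemma VI.8.** *Let $\xi$ and $\operatorname{div}\xi$ be continuous on $[s_0,\tau]\times S$. Then, in $L^1(s_0,\tau)$,*
$$2\int\xi\cdot V\rho+\int_S\phi E\,\mathcal A\xi-\int_{\partial S}\phi E\,\xi\cdot\nu\longrightarrow0.\tag{14}$$

*Proof.* *Step 1: the stress.* Define a positive semidefinite matrix measure $\sigma$ on $S$ by
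$$\int G:d\sigma=\int_S\phi E\operatorname{tr}G+\frac2{\ell^2}\int_S\phi(q)\int_{B_q}\int_0^1z^\top G(p+\theta z)z\,d\theta\,f(p)\,dp\,dq .$$
By definition,
$$2\int\xi\cdot V\rho=\frac2{\ell^2}\int_S\phi\int_{B_q}\xi(p)\cdot z\,f .$$
For smooth $\xi$, write $\xi(p)=\xi(q)-(\xi(q)-\xi(p))$, use $\nabla D=2b$, and integrate by parts. This gives
$$\int\nabla\xi:d\sigma=\int_{\partial S}\phi E\,\xi\cdot\nu-\int_SE\,\xi\cdot\nabla\phi-2\int\xi\cdot V\rho.\tag{15}$$

Take $\xi=q-q_0$ with $q_0$ interior to $S$. The left side is $(d+2)h$, and $\xi\cdot\nu\ge c>0$. So $\int_{\partial S}\phi E\le CY$.

It follows that every term of (14) is bounded by $C(\|\xi\|_\infty+\|\operatorname{div}\xi\|_\infty)Y$. Dilation about $q_0$ followed by mollification approximates $\xi$ and $\operatorname{div}\xi$ uniformly. We may therefore assume that $\xi$ is bounded in $C^2$, uniformly in time.

It also follows from (15) that $\operatorname{Div}\sigma$ has total mass at most $CY$. Since $\sigma\ge\phi E1_S\,I$, applying (T1) to mollifications of $\sigma$ gives
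$$\|E\|_{L^{d/(d-1)}(S)}\le CY.\tag{16}$$

*Step 2: large radii are negligible.* Fix $q\in S$, and let $r=r(q)$ and $c\le1/2$. Since $B_q$ has mass one,
$$\int_{B(q,r/2)}\int_{B(x,cr)}f\,dp\,dx\le\omega_d(cr)^d .$$
Choose $c$ small, depending only on $S$. Then $B(x,cr)$ has mass at most $1/2$ for at least half of the points $x\in S\cap B(q,r/2)$. At those points $D(x)\ge(cr)^2/2$.

So $r^2$ is bounded by a constant times the Hardy–Littlewood maximal function of $D1_S$. The weak $(1,1)$ inequality gives $|\{q\in S:r>K\ell\}|\le CK^{-2}$. By (16) and Hölder's inequality,
$$\int_{\{r>K\ell\}}\phi E\le CK^{-2/d}Y.\tag{17}$$

*Step 3: isotropy.* Let $\zeta(z)\in[0,1]$ be a smooth radial cutoff, equal to $1$ for $|z|\le K\ell$ and to $0$ for $|z|\ge2K\ell$. With $G=\nabla\xi(q)$, put
$$X=\phi(q)\,\zeta(z)\,\big(|z|^2Gz-(z^\top Gz)z\big).$$
Then $X\cdot z=0$ and $|X|\le CK^2\ell^2\phi|z|$. The gradient of $\zeta$ is parallel to $z$ and contributes nothing to the divergence. Hence
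$$\operatorname{div}_qX=\phi\,\zeta\,\big(|z|^2\operatorname{tr}G-d\,z^\top Gz\big)+O(K^3\ell^3).$$

In the definition of $\int\nabla\xi:d\sigma$, the part weighted by $1-\zeta$ is controlled by (17). In the part weighted by $\zeta$, replacing $\nabla\xi(p+\theta z)$ by $G$ costs $O(K^3\ell)$. Lemma VI.5(iii) then replaces $z^\top Gz$ by $|z|^2\operatorname{tr}G/d$. Removing the cutoff with (17), we obtain
$$\Big|\int\nabla\xi:d\sigma-\frac{d+2}d\int_S\phi E\operatorname{div}\xi\Big|\le C\Big(K^{-2/d}Y+K^3\ell+K^2\int_S\phi w|g|\Big).$$
Integrate in $s$, let $m\to\infty$ using (13), and then let $K\to\infty$. Together with (15), this proves (14). ∎

### E. Comparison with ultrafast diffusion

For a positive continuous function $a$ on $S$, define
$$\Phi_a=\frac2{d+2}\phi\,a^{(d+2)/2},\qquad\Gamma_a(\chi)=\int_S\chi\phi\,(E-a)+\int\chi\Phi_a\,d\rho .$$

**Lemma VI.9.** *For continuous $\chi\ge0$, we have $\Gamma_a(\chi)\ge-o(1)$ as $m\to\infty$. This is uniform over all measures $\mu=m\rho$ of mass $m$ on $S$, and over compact families of pairs $(a,\chi)$. In particular,*
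$$\mathcal H(\mu)\ge(h^*-o(1))\,\ell^2,\qquad h^*=\frac d{d+2}Z^{(d+2)/d}.\tag{18}$$

*Proof.* By (1),
$$E(q)-a(q)\ge-m\int(a(q)-|z|^2/\ell^2)_+\,d\rho(p).$$
Multiply by $\chi\phi$ and integrate in $q$ first. The integrand vanishes unless $|z|\le C\ell$. For constant $a$,
$$m\int_{\mathbb R^d}(a-|z|^2/\ell^2)_+\,dz=\frac2{d+2}a^{(d+2)/2}.$$
Restricting the integral to $S$ only decreases it, so uniform continuity proves the first claim.

For (18), take $\chi=1$ and $a=(Z/\psi)^{2/d}$, which makes $\Phi_a$ constant. ∎

**Lemma VI.10.** *Equation (4) has a solution for which $\Pi$ is uniformly Hölder and bounded between positive constants, and $\|\bar\rho_s-\psi/Z\|_\infty\le Ce^{-cs}$. The functions $\partial_s\Pi$, $\nabla\Pi$ and $L\Pi$ are continuous on $(0,\tau]\times S$, and*
$$\int_0^\tau\big(\|L\Pi\|_\infty+\|\nabla\Pi\|_\infty^2\big)\,ds<\infty .$$

*Proof.* Up to a constant change of time, (4) is equation (1.3) of [9] with exponent $2/d$. Existence of a weak solution, the maximum principle for $\bar\rho/\psi$, and exponential convergence in $L^2$ are proved in [9, Thms. 1.2 and 1.4, Sec. 3]. The equation for $\bar\rho/\psi$ is thus uniformly parabolic, and (T5) gives the Hölder bound. Interpolation gives exponential convergence in the supremum norm.

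Since $\Pi_0\in H^1$, the standard energy estimate, obtained by testing with time differences of $\Pi$, gives $\partial_s\Pi\in L^2((0,\tau)\times S)$. Therefore
$$\partial_s\Pi=\kappa L\Pi,\qquad\kappa=\tfrac1d\Pi^{1+d/2}.\tag{19}$$

Regard $\kappa$ as given, and let $U_s$ be as in (T4). The difference $y=\Pi_s-U_se^{\delta L}\Pi_0$ solves $\partial_sy=\kappa Ly$ with $\partial_sy\in L^2$. Hence
$$\frac12\frac d{ds}\int\psi|\nabla y|^2=-\int\frac\psi\kappa|\partial_sy|^2 .$$
As $\delta\to0$, its initial value tends to zero in $H^1\cap C(S)$. It follows that $\Pi_s=U_s\Pi_0$. The continuity statements now follow from (T3) and (T4).

Split $\Pi_0=e^{sL}\Pi_0+(\Pi_0-e^{sL}\Pi_0)$. By (T4), $\|L\Pi_s\|_\infty\le Cs^{-1/2}$. By (T3) and interpolation, $\|\nabla\Pi_s\|_\infty^2\le Cs^{-1/(1+\gamma)}$. Both bounds are integrable. ∎

**Proof of Theorem VI.1.** Continue with the sequence of flows from Subsection D. Put
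$$a=\bar\rho^{-2/d},\qquad\Phi=\Phi_a=\tfrac2{d+2}\Pi^{(d+2)/2},\qquad\bar V=\tfrac12\nabla\Phi=\tfrac12\Pi^{d/2}\nabla\Pi .$$
Then $\bar V\cdot\nu=0$, and
$$\alpha:=\mathcal A\bar V=\frac{d+2}{2d}\Pi^{d/2}L\Pi+\frac{d+2}4\Pi^{d/2-1}|\nabla\Pi|^2 .$$
By Lemma VI.10, $\alpha$ is continuous for $s>0$ and $\int_0^\tau\|\alpha\|_\infty\,ds<\infty$.

Using (19), the relation $\phi a=\psi\Pi$, and integration by parts, we find
$$\partial_s\Phi+2|\bar V|^2=\alpha\Phi,\qquad\frac d{ds}\int_S\phi a=-\frac{d+2}{2d}\int_S\psi\Pi^{d/2}|\nabla\Pi|^2=\int_S\alpha\phi a.\tag{20}$$

Define the relative energy
$$\mathcal E(s)=\Gamma_{a_s}(1)=h-\int_S\phi a+\int\Phi\rho .$$

*Step 1: $\mathcal E\to0$ uniformly on $[0,\tau]$.* By (12), $\mathcal E(0)\to0$. The cost $h$ is nonincreasing, and $\Phi$ is Lipschitz at time zero. So (11) gives
$$\mathcal E(s)\le o(1)+C\|a_s-a_0\|_\infty+C\sqrt s.\tag{21}$$

Now fix $s_0>0$. For $s\ge s_0$, (11) and (20) give
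$$\mathcal E(s)-\mathcal E(s_0)\le\int_{s_0}^s\Big[\int\big(-2|V|^2+2\bar V\cdot V+\partial_s\Phi\big)\rho-\int_S\alpha\phi a\Big].$$
We have $-2|V|^2+2\bar V\cdot V\le-2\bar V\cdot V+2|\bar V|^2$. Lemma VI.8 with $\xi=\bar V$ replaces $-2\int\bar V\cdot V\rho$ by $\int\alpha\phi E$. With (20), this yields
$$\mathcal E(s)\le\mathcal E(s_0)+\int_{s_0}^s\Gamma_a(\alpha)+o(1).$$

Lemma VI.9 with $\chi=\|\alpha\|_\infty-\alpha$ gives $\Gamma_a(\alpha)\le\|\alpha\|_\infty\mathcal E+o(1)$, uniformly on $[s_0,\tau]$. By Gronwall's inequality,
$$\sup_{[s_0,\tau]}\mathcal E\le\big(\mathcal E(s_0)_++o(1)\big)\exp\int_0^\tau\|\alpha\|_\infty\,ds .$$
Let $m\to\infty$ and then $s_0\to0$, using (21). Since also $\mathcal E\ge-o(1)$, the claim follows.

*Step 2: identification of the limit.* Take times $s_m\to s$, and pass to a subsequence with $\rho_{s_m}\rightharpoonup\rho_\infty$ and $h(s_m)\to h_\infty$. By Lemma VI.9, every positive continuous $a'$ satisfies
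$$h_\infty-\int_S\phi a'+\frac2{d+2}\int\phi\,(a')^{(d+2)/2}\,d\rho_\infty\ge0 .$$
By Step 1, equality holds at $a'=a_s$. The first variation gives $a_s^{d/2}\,d\rho_\infty=dq$, so $\rho_\infty=\bar\rho_s$. The equality then gives $h_\infty=\frac d{d+2}\int\phi a_s$. Thus, uniformly on $[0,\tau]$,
$$\mathsf d(\rho_s,\bar\rho_s)\to0,\qquad h(s)\to\frac d{d+2}\int_S\phi\,\bar\rho_s^{-2/d}.\tag{22}$$

*Step 3: return to the agents.* By Lemma VI.10, the last limit at $s=\tau$ is at most $(1+Ce^{-c\tau})h^*$, where $C$ and $c$ depend only on $S$, $\phi$ and $\rho_0$. Choose $C_0$ so that this is at most $(1+\varepsilon/2)h^*$ whenever $\tau\ge C_0\log(2/\varepsilon)$.

The sequence of flows in (22) was arbitrary. So there is $m_0$ such that, for $m\ge m_0$, every mean-field flow from $m\rho_0$ satisfies
$$\sup_{s\le\tau}\mathsf d(\rho_s,\bar\rho_s)\le\varepsilon/2,\qquad\mathcal H(f_T)\le(1+2\varepsilon/3)h^*\ell^2 .$$
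By (18), after enlarging $m_0$ we also have $\mathcal H^*_{n,k}\ge(1-\varepsilon/10)h^*\ell^2$ whenever $|n/k-m|\le1$.

Fix $m\ge m_0$, and note that $1+2\varepsilon/3<(1+\varepsilon)(1-\varepsilon/10)$. If the theorem failed for a sequence $\eta\to0$, Lemma VI.4 would give a mean-field flow violating one of the two displayed bounds. ∎

## VII. Conclusions

Under the hypotheses of Theorems VI.1 and VI.2, the gradient law for $k$-order coverage reaches a nearly optimal deployment, although arbitrarily bad equilibria can exist for every $k$. The accuracy required of the agents' information does not depend on $k$. This is what keeps the number of updates, and with polling the number of messages, bounded per agent.

Three limitations remain.

- The tolerance $\eta$ comes from compactness. There is no explicit threshold for $k$ or explicit message count, and nothing is claimed for fixed $k$ as $n\to\infty$.
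- In bounded domains the initial density must be positive. A start from a depot is covered only in the periodic case with uniform events.
- The proof uses the gain $M_{W_i}$ in (2). It does not cover the constant-gain law $\dot p_i=C_{W_i}-p_i$ or the speed-limited motion law of [3].
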